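# Categorical Distributional Reinforcement Learning Encodes the Timing of Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical distributional reinforcement learning (CDRL) converges to a fixed point that is usually read as a blurred copy of the return distribution. We ask whether the blur carries information of its own. We consider binary rewards and $K$ evenly spaced atoms, with $K$ at most the horizon $H=1/(1-\gamma)$. We show that the return distribution determines the fixed point only up to a total variation error of order $K/H$, and that the remainder records when the rewards arrive. In a deterministic environment the return distribution is a single point mass. Yet once $K\ge4\sqrt H+1$, the fixed point at one state-action pair determines the entire infinite sequence of future rewards, provided that $H$ is an integer and no two consecutive steps are rewarded. The decoder is explicit, and the precision it needs does not depend on the environment. The square root is optimal: for rewards at least $d\ge2$ steps apart, with $d\log_2 d\le H$, the number of atoms required is $\Theta(\sqrt{H\log d/d})$.

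## 1 INTRODUCTION

Distributional reinforcement learning (RL) replaces the prediction of an expected return by the prediction of its law. In the categorical approach of Bellemare et al. (2017), that law is represented on a fixed grid, and every Bellman target is projected back onto the grid. Rowland et al. (2018) identified this step as an orthogonal projection for the Cramér distance. They proved that the projected Bellman operator has a unique fixed point $\eta_{\mathcal C}$, showed that sample-based updates converge to it, and bounded its distance from the true return distribution function $\eta_\pi$.

The difference between these two objects has since been treated as an error. It inflates the variance (Rowland et al., 2019), can be made small by using many atoms (Rowland et al., 2024), and can be avoided by propagating exact moments instead (Bringas Miranda et al., 2026). However, the projection acts once per time step, so it has access to something that the return has discarded: the order in which rewards were received. What, then, does $\eta_{\mathcal C}$ know that $\eta_\pi$ does not?

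The question is sharpest in a deterministic environment. There $\eta_\pi$ consists of point masses, and an exact distributional method learns nothing beyond the value function. We show that the categorical approximation can learn the whole future reward sequence.

We work with binary rewards and with grids that have no more atoms than the horizon. In this regime the error bound of Rowland et al. (2018) is vacuous. We: (i) give coordinates in which CDRL is exactly a chain of scalar temporal-difference (TD) learners with different discount factors (Section 3); (ii) determine the extent to which $\eta_{\mathcal C}$ is a function of $\eta_\pi$ (Section 4.1); (iii) recover the rewards from $\eta_{\mathcal C}$ (Section 4.3); and (iv) find the number of atoms needed for recovery, up to constants (Section 4.4).

The closest earlier results are of two kinds. Rowland et al. (2018) and Lyle et al. (2019) showed that the *mean* of the tabular categorical iterate follows ordinary TD learning. This is the first of our coordinates. Separately, agents that are deliberately given many discount factors have been studied by Fedus et al. (2019), and Tano et al. (2020) recover the timing of rewards from such agents by inverting a Laplace transform. We are not aware of earlier work that obtains timing from the projection, with a single discount factor.

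Our proofs use three ideas from elsewhere. Sharply peaked polynomials of square-root degree were used for linear reconstruction problems by Krasikov and Roditty (1997) and Borwein et al. (1999). Difference operators that preserve real, well-separated zeros were studied by Brändén et al. (2016). The volume comparison behind our lower bound is a standard argument for self-affine sets. The step that makes peaked polynomials applicable to CDRL is a factorisation of the fixed point (Proposition 3), which depends nonlinearly on the rewards.

Section 2 fixes notation, Section 3 describes the change of coordinates, and Section 4 contains the main results. Full proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Markov decision processes and returns

We consider a finite Markov decision process (MDP) with rewards in $\{0,1\}$, a policy $\pi$, and a discount factor $\gamma\in(0,1)$. The *horizon* is $H=1/(1-\gamma)$. A reward sequence $\mathbf r=(r_0,r_1,\dots)$ has return

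$$G(\mathbf r)=\sum_{t\ge0}\gamma^tr_t\in[0,H].$$

We write $\mathbf R$ for the random reward sequence generated by $\pi$ from a state-action pair $(x,a)$, and $\eta_\pi^{(x,a)}$ for the law of $G(\mathbf R)$. Total variation distance is $d_{\rm TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

### 2.2 The categorical fixed point

We use $K=N+1$ evenly spaced atoms covering the possible returns:

$$z_k=kH/N,\qquad k=0,\dots,N.$$

We identify distributions on this grid with distributions on $\{0,\dots,N\}$. The projection $\Pi_{\mathcal C}$ divides a point mass between its two neighbouring atoms so as to preserve its mean, and extends affinely to mixtures. With $f_{r,\gamma}(z)=r+\gamma z$, the projected backup for a reward $r$ is

$$B_r\nu=\Pi_{\mathcal C}(f_{r,\gamma})_\#\nu .$$

The projected Bellman operator $\Pi_{\mathcal C}\mathcal T^\pi$ averages $B_r\eta^{(x',a')}$ over the reward and the next state-action pair.

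Rowland et al. (2018, Propositions 2 and 3) proved that this operator is a $\sqrt\gamma$-contraction in the supremum over $(x,a)$ of the Cramér distance $\ell_2$, the $L^2$ distance between distribution functions. In particular, each $B_r$ is a $\sqrt\gamma$-contraction in $\ell_2$. Their bound for the fixed point reads, in our setting,

$$\ell_2^2\big(\eta_{\mathcal C}^{(x,a)},\eta_\pi^{(x,a)}\big)\le H^2/N .$$

Any two laws on $[0,H]$ satisfy $\ell_2^2\le H$, so this is informative only for $N>H$. **Unless stated otherwise, we assume $1\le N<H$.**

### 2.3 Reward sequences

By contractivity, the limit

$$\mu(\mathbf r)=\lim_{T\to\infty}B_{r_0}B_{r_1}\cdots B_{r_{T-1}}\nu$$

exists, does not depend on $\nu$, and is continuous in $\mathbf r$ for the product topology. Iterating $\Pi_{\mathcal C}\mathcal T^\pi$ from a constant initial condition gives

$$\eta_{\mathcal C}^{(x,a)}=\mathbb E[\mu(\mathbf R)]. \tag{1}$$

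Thus, when the environment and policy are deterministic and produce the rewards $\mathbf r$, CDRL learns $\mu(\mathbf r)$.

**Definition 1.** For an integer $d\ge1$, let $\Sigma_d$ be the set of binary sequences in which the positions of any two ones differ by at least $d$. The grid *resolves* $\Sigma_d$ if $\mu$ is injective on $\Sigma_d$.

The set $\Sigma_1$ contains all binary sequences, and $\Sigma_2$ excludes only rewards on consecutive steps. Each $\Sigma_d$ is compact, and the sequences produced by finite deterministic MDPs are dense in it. Resolution is therefore equivalent to a statement about finite precision: for each $T$ there is an accuracy, *independent of the MDP*, at which the fixed point determines the first $T$ rewards.

## 3 CATEGORICAL LEARNING AS A CHAIN OF VALUE FUNCTIONS

### 3.1 A change of coordinates

For $N\le H$, a backup moves each atom by at most one grid spacing. Indeed,

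$$B_0\delta_k=\Big(1-\frac kH\Big)\delta_k+\frac kH\delta_{k-1},\qquad 
B_1\delta_k=\Big(1-\frac{N-k}H\Big)\delta_k+\frac{N-k}H\delta_{k+1}. \tag{2}$$

One may picture $N$ slots, of which $k$ hold a one. With probability $N/H$, the backup copies the reward into a uniformly chosen slot. This suggests tracking the probability that $j$ randomly chosen slots all hold zeros. For $\nu=\sum_kp_k\delta_k$, put

$$m_j(\nu)=\sum_{k=0}^Np_k\binom{N-k}{j}\Big/\binom Nj,\qquad j=0,\dots,N.$$

Here $m_0=1$, and the mean return under $\nu$ is $H(1-m_1)$.

**Proposition 1.** *Let $N\le H$. The map $\nu\mapsto(m_j(\nu))_{j=0}^N$ is an invertible linear change of coordinates, and for $1\le j\le N$,*

$$m_j(B_r\nu)=\Big(1-\frac jH\Big)m_j(\nu)+(1-r)\frac jH\,m_{j-1}(\nu). \tag{3}$$

We abbreviate $m_j(\mu(\mathbf r))$ to $m_j(\mathbf r)$. Equation (3) does not involve $N$, so adding an atom adds one coordinate and leaves the others unchanged. It also shows that, on the affine space of signed measures of mass one, $B_0$ and $B_1$ have the same determinant

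$$\Lambda=\prod_{j=1}^N(1-j/H).$$

Both maps are thus invertible for $N<H$.

### 3.2 Sample-based updates

The mixture update of Rowland et al. (2018) replaces $\eta^{(x,a)}$ by $(1-\alpha)\eta^{(x,a)}+\alpha B_r\eta^{(x',a')}$. By (3), its $j$th coordinate is a scalar TD update with discount factor

$$\gamma_j=1-j(1-\gamma),$$

whose reward signal is supplied by coordinate $j-1$. Along every sample path, CDRL is therefore a TD network in the sense of Sutton and Tanner (2005).

For example, suppose that the reward is one until a random termination time $\tau$ and zero afterwards. At the fixed point, $m_j=\mathbb E[\gamma_j^\tau]$. With $K=51$ and $\gamma=0.99$, the categorical probabilities are then an affine reparametrisation of the fifty value functions with discount factors $0.99,0.98,\dots,0.50$.

## 4 TIMING ANALYSIS

Exact moments of $1-G/H$ would be updated by expanding $(\gamma m+(1-r)/H)^j$. In a deterministic environment they would remain on the curve $m_j=m_1^j$. Equation (3) keeps only the terms of order zero and one in $1/H$, and so leaves this curve. We first measure the size of the departure, and then identify its content.

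### 4.1 Dependence on the return

**Proposition 2.** *For every binary sequence $\mathbf r$, the distribution $\mu(\mathbf r)$ on $\{0,\dots,N\}$ is the law of a sum of $N$ independent Bernoulli variables. In units of return, its mean is $G_0$ and its variance is*

$$\frac{G_0(H-G_0)}N-\frac{N-1}N\sum_{t\ge0}\Big(1-\frac2H\Big)^t(G_t-G_{t+1})^2, \tag{4}$$

*where $G_t=G(r_t,r_{t+1},\dots)$.*

The first term of (4) is the variance of a binomial distribution. The second is a discounted quadratic variation of the value along the trajectory, which the return does not determine. The same division holds for the whole distribution, in stochastic environments too.

**Theorem 1.**

*(i) For every MDP with binary rewards, every policy, and every $(x,a)$,*

$$d_{\rm TV}\Big(\eta_{\mathcal C}^{(x,a)},\ \int\mathrm{Bin}(N,z/H)\,\eta_\pi^{(x,a)}(\mathrm dz)\Big)\le\frac NH .$$

*(ii) For every sufficiently large $H$, there are sequences with $G(\mathbf r)=G(\tilde{\mathbf r})$ such that, for all $N<H$,*

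$$d_{\rm TV}\big(\mu(\mathbf r),\mu(\tilde{\mathbf r})\big)\ge\frac{N-1}{150H}.$$

To first order, $\eta_{\mathcal C}$ is a binomial blur of $\eta_\pi$. Part (ii) shows that no other function of the return improves on the order $K/H$ of the remainder.

### 4.2 Rewards as zeros of a polynomial

To read the remainder, we treat the index $j$ in (3) as a real variable. Define operators on polynomials by

$$(A_1P)(y)=\Big(1-\frac yH\Big)P(y),\qquad (A_0P)(y)=\Big(1-\frac yH\Big)P(y)+\frac yH P(y-1).$$

A rewarded step creates a zero at $y=H$. We show that an unrewarded step keeps the zeros real and moves each one to the right by more than one unit, as long as they were more than one unit apart. This leads to the following factorisation.

**Proposition 3.** *Let $H$ be an integer and $\mathbf r\in\Sigma_2$. Let $s_i$ be the number of unrewarded steps before the $i$th reward, with $s_i=\infty$ if there is no such reward. There are $\zeta_1,\dots,\zeta_H\in[H,\infty]$ such that*

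$$m_j(\mathbf r)=\prod_{i=1}^H\Big(1-\frac j{\zeta_i}\Big)\quad(0\le j\le N),\qquad \zeta_i\ge H+s_i,$$

*and $\zeta_1=H$ if $r_0=1$.*

The first reward is thus marked by a zero at a known location. If $r_0=1$ there is a zero at $H$, and otherwise there is none below $H+1$.

The fixed point supplies only $N$ values of a polynomial whose degree may be $H$, so we cannot find the zeros by interpolation. We can, however, compute certain averages of their counting function. For $w\in(0,1]$, let

$$C_{\mathbf r}(w)=\#\{i:\zeta_i\le H/w\},\qquad W(w)=\prod_{j=1}^N\Big(1-\frac{jw}H\Big)^{-1}.$$

**Lemma 1.** *For each polynomial $q$ of degree less than $N$ there are numbers $c_1,\dots,c_N$, depending only on $q$, $N$ and $H$, such that in the setting of Proposition 3,*

$$\int_0^1C_{\mathbf r}(w)\,q(w)W(w)\,\mathrm dw=\sum_{j=1}^Nc_j\log\frac1{m_j(\mathbf r)}.$$

*Moreover, $\sum_j|c_j|\le(8H)^N\int_0^1|q|$.*

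### 4.3 Recovering the rewards

A nonnegative polynomial of degree $N$ can concentrate its mass within a distance of order $N^{-2}$ from $w=1$. The gap that we must detect there has width about $1/H$. Comparing these scales gives our main result.

**Theorem 2.** *Let $H$ be an integer and $4\sqrt H\le N<H$. There are explicit numbers $c_1,\dots,c_N$, depending only on $N$ and $H$, such that the statistic $\Phi(\nu)=\sum_jc_j\log(1/m_j(\nu))$ satisfies, for all $\mathbf r\in\Sigma_2$,*

$$\Phi(\mu(\mathbf r))\ge1\ \text{ if }r_0=1,\qquad \Phi(\mu(\mathbf r))\le\tfrac23\ \text{ if }r_0=0 .$$

*The grid resolves $\Sigma_2$. Quantitatively, if $\mathbf r,\tilde{\mathbf r}\in\Sigma_2$ first differ at time $T$, then*

$$d_{\rm TV}\big(\mu(\mathbf r),\mu(\tilde{\mathbf r})\big)\ge H^{-4N}(1-N/H)^{2T}. \tag{5}$$

Once the first reward is known, its backup can be undone. This yields the following procedure.

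> **Algorithm 1** (Reading rewards from a fixed point)
>
> **Require:** $\nu=\mu(\mathbf r)$ for some $\mathbf r\in\Sigma_2$.
>
> For $t=0,1,2,\dots$:
> 1. Output $r_t=1$ if $\Phi(\nu)>5/6$, and $r_t=0$ otherwise.
> 2. Replace $\nu$ by $B_{r_t}^{-1}\nu$, solving the triangular system (3).

With $N=\lceil4\sqrt H\rceil$, inequality (5) shows that $O(\sqrt H\log H+T/\sqrt H)$ bits of each probability determine the first $T$ rewards. The total is $O(H\log H+T)$ bits. This is optimal up to a constant for $T\ge H\log H$, since $\Sigma_2$ has exponentially many prefixes of length $T$.

The result also applies to learnt distributions. Under the Robbins–Monro conditions, the mixture update for policy evaluation converges almost surely to $\eta_{\mathcal C}$ (Rowland et al., 2018, Theorem 1). Suppose that the rewards following $(x,a)$ are deterministic and lie in $\Sigma_2$. By continuity, for each $T$, Algorithm 1 applied to the single entry $\eta_t^{(x,a)}$ almost surely returns the first $T$ rewards for all sufficiently large $t$.

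### 4.4 The number of atoms required

A backup shrinks volumes by the factor $\Lambda\approx e^{-N^2/(2H)}$. Distinct sequences can be kept apart only if this shrinkage makes room for the new sequences that each step introduces. The next theorem shows that this necessary condition is also sufficient, up to a constant factor in $N$.

**Theorem 3.**

*(i) If the grid resolves $\Sigma_d$, then $\Lambda^d+\Lambda\le1$. In particular,*

$$N\ge\frac12\sqrt{\frac{H\log_2d}{d}} .$$

*(ii) Let $H$ be an integer, $d\ge2$ and $d\log_2d\le H$. The grid resolves $\Sigma_d$ whenever*

$$208\sqrt{\frac{H\log_2d}{d}}\le N<H .$$

The entropy of $\Sigma_d$ per step is of order $\log d/d$. The number of atoms required is therefore the square root of the number of bits in one horizon's worth of rewards.

The case $N=1$ describes the true return, because $\mu(\mathbf r)$ then carries exactly the information in $G(\mathbf r)$. By part (i), the return fails to resolve $\Sigma_2$ as soon as $\gamma^2+\gamma>1$. At $\gamma=0.99$, ten atoms still fail, since $\Lambda>0.628$ for $N=9$. Every number of atoms from $41$ to $100$ succeeds, by Theorem 2.

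Consecutive rewards create multiple zeros, and the proof of Proposition 3 no longer applies. A different argument covers them, at the cost of more atoms.

**Proposition 4.** *If $H\ge4$ is an even integer, the grid with $K=H$ atoms resolves the set $\Sigma_1$ of all binary sequences.*

## 5 DISCUSSION

The projection makes $\eta_{\mathcal C}$ a less accurate description of the return, and at the same time a more complete description of the rewards. In particular, categorical predictions should not be assumed to be statistics of the return distribution.

### 5.1 Function approximation

A representation that supports accurate value predictions may merge states whose returns are nearly equal, however different their futures are. In a deterministic environment, the same is true of one that supports accurate predictions of the moments or quantiles of the return. In the setting of Theorem 2, a representation that supports sufficiently accurate categorical predictions must separate any two states whose next $T$ rewards differ.

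We have not shown that this accounts for the empirical performance of `C51`. The accuracy in (5) is far beyond that of a trained network. The effects likely to be visible in practice are the low-order ones in (4) and Theorem 1(ii), which do not vanish when $K$ is comparable to $H$.

### 5.2 Scope of the results

Our analysis needs two reward values and an evenly spaced grid that spans the possible returns. It covers $K=51$ and $\gamma=0.99$ on such a grid, but not the narrower, clipped support that `C51` uses on Atari.

The factorisation uses integrality of $H$ at one point: it makes the largest zero leave through infinity when the degree reaches $H$. We do not know whether Theorem 2 holds for all real $H$. For unrestricted binary sequences and even $H$, our results place the number of atoms required between the orders $\sqrt H$ and $H$, and this gap remains open.

## 6 CONCLUSION

We have described the categorical fixed point for binary rewards on grids with no more atoms than the horizon. It is a binomial blur of the return distribution, together with a correction that depends on the timing of rewards. For deterministic, non-consecutive rewards and an integer horizon, this correction is a lossless code once the number of atoms is a sufficiently large multiple of $\sqrt H$, and no smaller order suffices. It would be interesting to learn what the projections of other distributional algorithms retain.

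---

# Appendix

## A Supporting results

Besides the results recalled in the main text, we use two classical inequalities.

**Lemma 2** (Ehm, 1991). *Let $\nu$ be the law of a sum of $N$ independent Bernoulli variables whose means $u_i$ have average $g\in(0,1)$. Then*

$$d_{\rm TV}(\nu,\mathrm{Bin}(N,g))\le\frac{\sum_i(u_i-g)^2}{(N+1)g(1-g)}.$$

**Lemma 3** (Bruns' inequality; Szegő, 1975, Section 6.21). *The largest zero of the Legendre polynomial $L_n$ is $\cos\theta$ for some $0<\theta<2\pi/(2n+1)$.*

## B Proof of Proposition 1

We have $f_{r,\gamma}(z_k)=\frac HN\big(k+\frac{Nr-k}H\big)$ and $|Nr-k|\le H$, which gives (2). The functions $k\mapsto\binom{N-k}j$ are polynomials of degrees $j=0,\dots,N$, so the change of coordinates is invertible.

By linearity it suffices to check (3) for $\nu=\delta_k$. Put $n=N-k$. Under $B_1$, $n$ decreases by one with probability $n/H$, so the expectation of $\binom nj$ becomes

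$$\binom nj-\frac nH\binom{n-1}{j-1}=\Big(1-\frac jH\Big)\binom nj .$$

Under $B_0$, $n$ increases by one with probability $(N-n)/H$. Using $(n-j+1)\binom n{j-1}=j\binom nj$, the expectation becomes

$$\binom nj+\frac{N-n}H\binom n{j-1}=\Big(1-\frac jH\Big)\binom nj+\frac{N-j+1}H\binom n{j-1}.$$

Dividing by $\binom Nj=\frac{N-j+1}j\binom N{j-1}$ gives (3). ∎

## C Proofs of results in Section 4

### C.1 Proof of Proposition 2

A law on $\{0,\dots,N\}$ is that of a sum of $N$ independent Bernoulli variables exactly when its generating polynomial $p(s)=\sum_kp_ks^k$ has only real zeros. Such zeros necessarily lie in $(-\infty,0]$. By (2), $B_0$ sends $p$ to

$$p+\frac{1-s}Hp'=\frac{(1-s)^{H+1}}H\,\frac{\mathrm d}{\mathrm ds}\big[(1-s)^{-H}p(s)\big],\qquad s<1.$$

Suppose that $p$ has degree $n\le N<H$ and only real zeros. The function in brackets vanishes at those zeros and tends to zero at $-\infty$. By Rolle's theorem, its derivative has $n$ real zeros counted with multiplicity. The image of $p$ has degree at most $n$, so all its zeros are real.

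The reflection $k\mapsto N-k$ preserves Bernoulli sums and interchanges $B_0$ and $B_1$. Hence $B_1$ also preserves this class. The class is compact and contains $\delta_0$, so it contains $\mu(\mathbf r)$.

Equation (3) with $j=1$ gives $m_1(\mathbf r)=1-G_0/H$. This proves the claim about the mean, and also (4) when $N=1$.

For $N\ge2$, let $g_t=G_t/H$, and let $V_t$ be the value of $m_1^2-m_2$ at $(r_t,r_{t+1},\dots)$. Equation (3) gives $V_t=(1-2/H)V_{t+1}+H^{-2}(r_t-g_{t+1})^2$, so

$$V_0=\frac1{H^2}\sum_{t\ge0}\Big(1-\frac2H\Big)^t(r_t-g_{t+1})^2. \tag{6}$$

Let $u_1,\dots,u_N$ be the Bernoulli means. Their average is $g_0$, and $N(N-1)m_2=\sum_{i\ne l}(1-u_i)(1-u_l)$. Therefore

$$\sum_i(u_i-g_0)^2=N(N-1)V_0. \tag{7}$$

The variance of the sum is $Ng_0(1-g_0)-N(N-1)V_0$. Multiplying by $(H/N)^2$ and using $G_t-G_{t+1}=r_t-g_{t+1}$ gives (4). ∎

### C.2 Proof of Theorem 1

Both parts are immediate for $N=1$, so let $N\ge2$.

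**(i)** Let $U_t$ be the value of $m_1-m_2$ at $(r_t,r_{t+1},\dots)$. Checking the two values of $r_t$ in (3) gives

$$U_t=(1-2/H)U_{t+1}+H^{-1}|r_t-g_{t+1}|.$$

Since $|r_t-g_{t+1}|\le1$, comparison with (6) yields $V_0\le U_0/H$. Also $U_0=g_0(1-g_0)+V_0$, so $V_0\le g_0(1-g_0)/(H-1)$. By (7) and Lemma 2,

$$d_{\rm TV}\big(\mu(\mathbf r),\mathrm{Bin}(N,g_0)\big)\le\frac{N(N-1)}{(N+1)(H-1)}\le\frac NH .$$

If $g_0\in\{0,1\}$, the two laws coincide. Averaging over $\mathbf R$ and using (1) proves the claim.

**(ii)** All asymptotics below are as $H\to\infty$, uniformly in $2\le N<H$.

Let $\mathbf r$ consist of $T=\lceil H\ln2\rceil$ zeros followed by ones. Then $g_0=\gamma^T=\frac12+O(1/H)$, and (6) gives

$$V_0=\frac1{H^2}\sum_{t<T}\Big(1-\frac2H\Big)^t\gamma^{2(T-t-1)}=\frac{\ln2+o(1)}{4H}.$$

Define $\tilde{\mathbf r}$ by

$$\tilde g_0=g_0,\qquad \tilde r_t=\mathbf 1\{\tilde g_t\ge\tfrac12\},\qquad \tilde g_{t+1}=(\tilde g_t-\tilde r_t/H)/\gamma .$$

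We have $|\tilde g_{t+1}-\frac12|=\big||\tilde g_t-\frac12|-\frac1{2H}\big|/\gamma$. Hence the interval $|g-\frac12|\le c$ is invariant whenever $\frac1{2H\gamma}\le c\le\frac12$, and $\tilde g_t=\frac12+O(1/H)$ uniformly in $t$. Unrolling this bounded recursion shows that $H\tilde g_t$ is the return of $\tilde{\mathbf r}$ from time $t$. Thus $G(\tilde{\mathbf r})=G(\mathbf r)$, and (6) gives $\tilde V_0=(1+o(1))/(8H)$.

Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of the two laws on $\{0,\dots,N\}$, evaluated at a frequency $\theta$ with $\tan^2(\theta/2)=1/(4N)$. By Proposition 2,

$$|\varphi|^2=\Big(1+\frac1{4N}\Big)^{-N}\prod_{i=1}^N\Big(1+\frac{(2u_i-1)^2}{4N}\Big),$$

and similarly for $\tilde\varphi$. Put $\kappa=(N-1)/(4H)\le\frac14$. By (7), the sum $\sum_i(2u_i-1)^2/(4N)$ is $(\ln2+o(1))\kappa$ for $\mathbf r$ and $(\frac12+o(1))\kappa$ for $\tilde{\mathbf r}$. For large $H$ it follows that

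$$|\varphi|^2-|\tilde\varphi|^2\ge e^{-1/4}\big(1+0.69\kappa-e^{0.51\kappa}\big)\ge0.14\,e^{-1/4}\kappa .$$

The left side is at most $2|\varphi-\tilde\varphi|\le4\,d_{\rm TV}(\mu(\mathbf r),\mu(\tilde{\mathbf r}))$. Since $0.14\,e^{-1/4}/16>1/150$, the result follows. ∎

### C.3 Proof of Proposition 3

First suppose that $r_t=0$ for all $t\ge T$. Since $B_0\delta_0=\delta_0$ and $m_j(\delta_0)=1$, Proposition 1 gives $m_j(\mathbf r)=P(j)$ for

$$P=A_{r_0}\cdots A_{r_{T-1}}1 .$$

We show by induction on $T$ that $P(y)=\prod_{i=1}^n(1-y/\zeta_i)$, where $n$ is at most the number of rewards and the $\zeta_i$ are real and satisfy:

- (a) $\zeta_{i+1}>\zeta_i+1$ for $i<n$;
- (b) $\zeta_i\ge H+s_i$ for $i\le n$;
- (c) if $r_0=1$, then $1\le n\le H$ and $\zeta_1=H$;
- (d) if $r_0=0$, then $n\le H-1$ and every $\zeta_i>H+1$.

For the all-zero sequence, $P=1$. We consider the effect of placing one more symbol at the front of the sequence.

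*Prepending a one.* As the new sequence lies in $\Sigma_2$, the old one begins with a zero and satisfies (d). The operator $A_1$ adds a zero at $H$ and leaves the others in place. The old zeros and the old $s_i$ have their indices raised by one, and the new $s_1$ is $0$. Hence (a), (b) and (c) hold.

*Prepending a zero.* If $n=0$, then $A_0P=1$. Otherwise, put

$$Q(y)=H\,(A_0P)(y)=yP(y-1)-(y-H)P(y).$$

Then $Q(0)=H$ and $\deg Q\le n$. The coefficient of $y^n$ in $Q$ is $H-n$ times that in $P$.

Set $\zeta_{n+1}=\infty$. On the interval $(\zeta_i,\zeta_{i+1})$, the polynomial $P$ has sign $(-1)^i$. By (a) and (b),

$$Q(\zeta_i+1)=-(\zeta_i+1-H)\,P(\zeta_i+1)\quad\text{has sign }(-1)^{i+1}\qquad(i\le n),$$

$$Q(\zeta_{i+1})=\zeta_{i+1}\,P(\zeta_{i+1}-1)\quad\text{has sign }(-1)^{i}\qquad(i<n).$$

So for each $i<n$, the polynomial $Q$ has a zero

$$\zeta_i'\in(\zeta_i+1,\ \zeta_{i+1}). \tag{8}$$

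If $n<H$, then $Q$ has sign $(-1)^n$ near $+\infty$, and there is also a zero satisfying (8) with $i=n$. If $n=H$, then $\deg Q\le n-1$. In both cases we have found every zero of $Q$, and there are at most $H-1$ of them.

By (8), $\zeta_{i+1}'>\zeta_{i+1}+1>\zeta_i'+1$, which is (a). Every remaining zero has increased by more than one, and every $s_i$ by exactly one. This gives (b) and (d), and completes the induction. We set $\zeta_i=\infty$ for $n<i\le H$.

For a general $\mathbf r\in\Sigma_2$, replace all rewards from time $T$ onwards by zeros. This does not decrease any $s_i$. The resulting vectors $(1/\zeta_i)_{i\le H}$ lie in the compact set $[0,1/H]^H$. Pass to a convergent subsequence as $T\to\infty$, and use the continuity of $\mu$. ∎

### C.4 Proof of Lemma 1

Since $\deg q<N$, we have the partial fraction expansion

$$q(w)W(w)=\sum_{j=1}^Nc_j\,\frac{j/H}{1-jw/H},\qquad c_j=(-1)^{N-j}\,\frac{H\,j^{N-1}\,q(H/j)}{j!\,(N-j)!}. \tag{9}$$

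Its integral over $[0,H/\zeta_i]$ is $-\sum_jc_j\log(1-j/\zeta_i)$. Summing over $i$ and applying Proposition 3 proves the identity.

For the bound, expand $q(w)=\sum_{l<N}b_lL_l(2w-1)$. Since $|L_l|\le1$ on $[-1,1]$, we have $|b_l|\le(2l+1)\int_0^1|q|$. Since $0<L_l(t)\le(2t)^l$ for $t\ge1$, it follows that

$$|q(H/j)|\le N^2(4H/j)^{N-1}\int_0^1|q| .$$

Substituting in (9) and using $\sum_j\binom Nj\le2^N$ gives

$$\sum_j|c_j|\le\frac{N^2}{4\,N!}(8H)^N\int_0^1|q|\le(8H)^N\int_0^1|q|.\qquad∎$$

### C.5 Proof of Theorem 2

The hypotheses imply that $H\ge17$ and $N\ge17$.

**The statistic.** Let $n=\lfloor N/2\rfloor$, let $\cos\theta$ be the largest zero of $L_n$, and put $w_*=\cos^2(\theta/2)$. Define the polynomials

$$S(w)=\Big(\frac{L_n(2w-1)}{w-w_*}\Big)^2,\qquad q(w)=\frac{w\,S(w)}{\int_0^1u\,S(u)W(u)\,\mathrm du}.$$

Then $\deg q=2n-1<N$, and $qW$ is a probability density on $[0,1]$. Take the $c_j$ from (9). By Lemma 1, $\Phi(\mu(\mathbf r))=\int_0^1C_{\mathbf r}\,qW$.

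If $r_0=1$, then $\zeta_1=H$. Hence $C_{\mathbf r}\ge1$ throughout $(0,1]$, and $\Phi(\mu(\mathbf r))\ge1$.

If $r_0=0$, then $s_i\ge i$ for every $i$, so $C_{\mathbf r}(w)\le H(1-w)/w$. This upper bound is decreasing in $w$, whereas $W$ is increasing. The two are therefore negatively correlated under the probability measure proportional to $q(w)\,\mathrm dw$, and

$$\Phi(\mu(\mathbf r))\le\frac{\int_0^1H\frac{1-w}w\,qW}{\int_0^1qW}\le H\,\frac{\int_0^1(1-w)S}{\int_0^1wS}.$$

Orthogonality of $L_n$ to polynomials of lower degree gives $\int_0^1(w-w_*)S=0$. The right side thus equals $H(1-w_*)/w_*=H\tan^2(\theta/2)$. Lemma 3 gives $\theta/2<\pi/N$, and $\tan(\pi/N)\le3.2/N$ for $N\ge17$. Hence

$$\Phi(\mu(\mathbf r))\le10.24\,H/N^2\le0.64<\tfrac23 .$$

**Sequences that differ at time zero.** For every $\mathbf r\in\Sigma_2$ we have $\zeta_i\ge H+i-1$. Therefore

$$m_j(\mathbf r)\ge\prod_{i=H}^{2H-1}\Big(1-\frac ji\Big)=\prod_{l=1}^j\frac{H-l}{2H-l}\ge(H+1)^{-N}.$$

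Suppose that $r_0\ne\tilde r_0$, and put $\Delta_j=m_j(\mathbf r)-m_j(\tilde{\mathbf r})$. Since $W\ge1$, we have $\int_0^1q\le1$. The gap in $\Phi$, Lemma 1 and the mean value theorem for the logarithm give

$$\tfrac13\le(8H)^N(H+1)^N\max_j|\Delta_j| .$$

As $8H(H+1)\le H^3/2$ for $H\ge17$, we obtain $\max_j|\Delta_j|\ge H^{-3N}$.

**A common prefix.** Let $b=1-N/H$, so that $1/H\le b<1$. For vectors with $\Delta_0=0$, put $\|\Delta\|=\max_{1\le j\le N}b^j|\Delta_j|$. Let $\Delta'$ be the image of $\Delta$ under (3), for either value of $r$. At an index $j$ attaining the maximum,

$$\|\Delta'\|\ge b^j|\Delta_j'|\ge\Big(1-\frac jH-\frac jHb\Big)\|\Delta\|\ge\big(b-(1-b)b\big)\|\Delta\|=b^2\|\Delta\| .$$

If $\mathbf r$ and $\tilde{\mathbf r}$ first differ at time $T$, apply the previous step to their tails and then this inequality $T$ times. We obtain

$$\max_j|m_j(\mathbf r)-m_j(\tilde{\mathbf r})|\ge b^{2T}\,b^N H^{-3N}\ge b^{2T}H^{-4N}.$$

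Each $m_j$ is the expectation of a function with values in $[0,1]$, so the left side is at most the total variation distance. This proves (5), and hence injectivity. ∎

### C.6 Proof of Theorem 3

**(i)** Fix an integer $M>d$. For $d\le i\le M$, consider the word consisting of $i-1$ zeros followed by a one, and the corresponding map $F_i=B_0^{i-1}B_1$. Let $\Omega\subseteq\Sigma_d$ be the compact set of infinite concatenations of these words, and put $Y=\mu(\Omega)$. Then

$$Y=\bigcup_{i=d}^MF_iY .$$

If the grid resolves $\Sigma_d$, these compact pieces are disjoint.

We work in the $N$-dimensional affine space of signed measures of mass one on the grid, with the metric $\ell_2$. Every signed measure of mass zero is a multiple of a difference of two probability measures, so each $F_i$ is a contraction of this whole space.

Let $O$ be the open $\varepsilon$-neighbourhood of $Y$. Then $F_iO$ lies in the $\varepsilon$-neighbourhood of $F_iY$. For small $\varepsilon$, the sets $F_iO$ are thus disjoint subsets of $O$. The volume of $O$ is positive and finite, and $\det F_i=\Lambda^i$. Hence $\sum_{i=d}^M\Lambda^i\le1$. Letting $M\to\infty$ gives $\Lambda^d+\Lambda\le1$.

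The first $d$ terms of the series give $d\Lambda^{2d}\le1$. If $N\le H/2$, the inequality $1-t\ge4^{-t}$ on $[0,\frac12]$ yields $\Lambda\ge2^{-N(N+1)/H}\ge2^{-2N^2/H}$. Thus $\log_2d\le4dN^2/H$, as claimed. If $N>H/2$, the claim holds because $H>1$ and $\log_2d\le d$.

**(ii)** Suppose that two distinct sequences in $\Sigma_d$ have the same image under $\mu$. The backups are invertible, so we may remove their common prefix and assume that $r_0=1$ and $\tilde r_0=0$. Put

$$D(v)=C_{\mathbf r}(1-v)-C_{\tilde{\mathbf r}}(1-v),\qquad 0\le v<1 .$$

This is a right-continuous step function with finitely many jumps. By Lemma 1,

$$\int_0^1D(v)\,q(v)\,W(1-v)\,\mathrm dv=0\qquad\text{whenever }\deg q<N. \tag{10}$$

We construct a polynomial that violates (10). Set

$$h=d-1,\qquad n=\lceil\log_2d\rceil,\qquad \rho=\frac{nh}{4H}.$$

Since $n\le2\log_2d$, the hypotheses give $nh\le2H$, $\rho\le\frac12$ and $n<N$.

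*Step 1: bounds on $D$.* The function $C_{\mathbf r}(1-v)$ counts the zeros with $\zeta_i-H\le Hv/(1-v)$. Both sequences have $s_i\ge(i-1)h$, and $\tilde{\mathbf r}$ has $s_1\ge1$. Proposition 3 therefore shows that each counting function is at most $1+Hv/(h(1-v))$, and that

$$D(v)=1\ \text{ for }v<\frac1{H+1},\qquad (1-v)|D(v)|\le1+\frac{Hv}h\ \text{ for all }v. \tag{11}$$

*Step 2: the sign changes of $D$.* Let $v_1$ be the first point at which $D<0$, let $v_2$ be the first later point at which $D>0$, and so on. If there were at most $n$ such points, the product of all the factors $1-v/v_l$ would give a positive integral in (10). So $v_1<\dots<v_{n+1}$ exist.

Each $v_l$ is a jump of $D$, and so comes from a zero larger than $H$. Including the zero at $H$, the two counting functions sum to at least $l+1$ at $v_l$. By Step 1,

$$\frac{Hv_l}{1-v_l}\ge\frac{(l-1)h}2 .$$

For $l\le n+1$ the right side is at most $H$, and hence $v_l\ge(l-1)h/(4H)$. Together with (11), this gives

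$$v_1\ge\frac1{2H}=\frac{2\rho}{nh},\qquad v_l\ge\frac{(l-1)\rho}n\quad(2\le l\le n+1). \tag{12}$$

*Step 3: the polynomial.* Let $\ell=\lceil12/\sqrt\rho\rceil$, so that $144\le\ell^2\rho\le169$. The normalised Fejér kernel

$$J(v)=\frac{\sin^2\ell\theta}{\ell^2\sin^2\theta},\qquad v=\sin^2\theta,$$

is a polynomial in $v$ of degree $\ell-1$. On $[0,1]$ it is nonnegative and satisfies

$$1-\frac{\ell^2v}3\le J(v)\le\frac1{\ell^2v}.$$

The lower bound follows from the identity $J=1-2\ell^{-2}\sum_{i,i'=1}^{\ell}\sin^2((i-i')\theta)$ and the inequality $\sin^2i\theta\le i^2\sin^2\theta$. Take

$$q(v)=(1-v)\,J(v)^{n+3}\prod_{l=1}^n\Big(1-\frac v{v_l}\Big).$$

Its degree is less than

$$(n+3)\ell\le\frac{52n}{\sqrt\rho}=104\sqrt{\frac{nH}h}\le208\sqrt{\frac{H\log_2d}d}\le N .$$

By construction, $Dq\ge0$ on $[0,v_{n+1})$.

*Step 4: the contribution near zero.* Let $v_0=\rho/(169nh)=1/(676H)$. On $[0,v_0]$ we have $D=1$, and each of the $2n+4$ factors of $q$ is at least $\frac12$. Therefore

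$$\int_0^{v_0}Dq\ge\frac{\rho}{169\,nh\,4^{n+2}} . \tag{13}$$

*Step 5: the tail.* For $v\ge v_{n+1}\ge\rho$, the bounds (11) and (12), together with $n^n\le3^nn!$, give

$$\prod_{l=1}^n\Big|1-\frac v{v_l}\Big|\le\frac{nh}2\,3^n\Big(\frac v\rho\Big)^n,\qquad (1-v)|D(v)|\le2n\,\frac v\rho,\qquad J(v)\le\frac\rho{144v}.$$

Hence

$$\int_{v_{n+1}}^1|Dq|\le\frac{hn^23^n}{144^{n+3}}\int_\rho^\infty\Big(\frac\rho v\Big)^2\mathrm dv=\frac{\rho\,hn^23^n}{144^{n+3}} . \tag{14}$$

Since $h^2\le4^n$ and $n^3\le3^n$, the right side of (14) is at most $2704/144^3<1$ times the right side of (13). The weight $W(1-v)$ is positive and decreasing in $v$. The integral in (10) is therefore strictly positive, a contradiction. ∎

### C.7 Proof of Proposition 4

Here $N=H-1$. Suppose that two distinct sequences have the same image under $\mu$. As before, we may assume that $r_0=1$ and $\tilde r_0=0$.

Let $p$ and $\tilde p$ be the probability vectors that these sequences produce on the next grid, with $N=H$. Equation (3) does not involve $N$, so $p$ and $\tilde p$ have the same coordinates $m_0,\dots,m_{H-1}$. Their difference thus annihilates all polynomials in $k$ of degree less than $H$, which forces

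$$p_k-\tilde p_k=c\,(-1)^k\binom Hk$$

for some constant $c$. By (2) with $N=H$, we have $p_0=0$ and $\tilde p_H=0$. Since $H$ is even, $-\tilde p_0=c=p_H$. Both probabilities are nonnegative, so $\tilde p_0=p_H=0$.

All coefficients in (3) are nonnegative. By induction on $j<H$, the coordinate $m_j$ is positive for any sequence that contains at least $j$ zeros. Now

$$0=\tilde p_0=m_H(\tilde{\mathbf r})=m_{H-1}(\tilde r_1,\tilde r_2,\dots),$$

so $\tilde{\mathbf r}$ contains finitely many zeros. By reflection, $\mathbf r$ contains finitely many ones.

The two returns are equal, because the coordinates $m_1$ agree. For all large $T$, this means

$$\sum_{t<T}(r_t-\tilde r_t)\gamma^t=H\gamma^T .$$

Multiplying by $H^{T-1}$ gives the integer identity

$$\sum_{t<T}(r_t-\tilde r_t)(H-1)^tH^{T-1-t}=(H-1)^T .$$

Modulo $H-1$, the left side is $1$ and the right side is $0$. This is impossible for $H\ge4$. ∎
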